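# The exact cost of Gaussian differential privacy for robust inference in all directions

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how well one $\epsilon$-Gaussian differentially private release can support confidence intervals for every linear projection of a $d$-dimensional mean, when only $q\ge 2$ moments are bounded. First, for $q>2$, we show that all projections can be estimated with the normal limit of the sample mean if and only if $n\gg(d/\epsilon^2)^{(q-1)/(q-2)}$. This is polynomially more data than is needed to make privacy negligible in Euclidean estimation. Second, below this threshold we find the minimax length of the intervals, including the leading constant, and prove that a noisy Huber estimator attains it among all private mechanisms. As $d\epsilon^2\to\infty$, the constant is exact when neighboring datasets differ by a deletion, and exact up to a factor $1+O(\epsilon)$ when they differ by a replacement. The main tool is a comparison theorem that bounds what any private release reveals about the sign of a hidden direction by what the Gaussian mechanism reveals.

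*Keywords:* Confidence interval; Gaussian differential privacy; heavy-tailed distribution; Huber loss; sharp minimax constant

## 1. Introduction

We study inference on the mean $\mu$ of a heavy-tailed random vector in $\mathbb R^d$. A curator holds $n$ independent observations and publishes one private summary, such as a point estimate, a fitted model or a synthetic dataset. An analyst then wants a confidence interval for $\langle u,\mu\rangle$, for a direction $u$ that the curator did not know. Without privacy, the sample mean and covariance serve each such analyst in any dimension.

Yu, Ren and Zhou [25] addressed this problem under $\epsilon$-Gaussian differential privacy (GDP) [10]. They privatized Huber's estimator by noisy gradient descent and proved a Gaussian approximation that is uniform in $u$. With $q\ge3$ moments and fixed $\epsilon$, their sufficient growth condition is $n\gg d^{(2q-1)/(q-2)}$ up to logarithms, and Studentization needs $q\ge4$. For private Huber regression, Chang et al. [9] obtain a condition of the form $n\gg(d/\epsilon)^{2(q-1)/(q-2)}$, again up to logarithms.

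These conditions are much stronger than those for estimation. The optimal Euclidean error is $\sqrt{d/n}+\{d/(n\epsilon)\}^{1-1/q}$ up to logarithms [16,20,25]. For $q>2$ and fixed $\epsilon$, privacy therefore becomes negligible at a nearly linear sample size. If $u$ is known to the curator, the problem is univariate and the error is $n^{-1/2}+(n\epsilon)^{-(1-1/q)}$ [4,16]. This leaves two questions. Is inference in all directions intrinsically harder than these tasks? If so, can some other mechanism do better than a Huber estimator with Gaussian noise?

Our goal is to answer both, and we make three contributions.

(a) *A necessary and sufficient growth condition.* For every $q>2$, a private release can reproduce the normal limit of the sample mean in all directions if and only if
$$n\gg (d/\epsilon^2)^{(q-1)/(q-2)}.$$
Studentization requires nothing more. For $q=4$, this replaces $d^{7/2}$ by $d^{3/2}$ and shows that no mechanism can do better.

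(b) *Exact minimaxity of the Huber estimator.* Below the threshold, the shortest equal-tailed intervals of level $1-\alpha$ have half-length asymptotic to
$$A_q^{1/q}\Big(\frac{z_{\alpha/2}\sqrt d}{n\bar\epsilon}\Big)^{1-1/q},$$
and noisy gradient descent on the Huber loss attains it. The constant $A_q$ is explicit, with $A_2=1$. For deletion neighbors, $\bar\epsilon=\epsilon$. For replacement neighbors, $\bar\epsilon=\epsilon/2$, and the lower bound matches up to a factor $1+O(\epsilon)$.

(c) *A comparison of arbitrary mechanisms with the Gaussian mechanism.* The least favorable distributions put their extreme observations on a hyperplane with a random normal vector. We find the best probability with which the orientation of this vector can be recovered from any private release. The distributions involved have no score function, so the usual score-based arguments do not apply.

**Other related literature.** Our criterion is modeled on Huber's robust confidence limits [14], and intervals that allow for worst-case bias follow [1,12]. Private intervals in fixed dimension were developed in [2,17]. Kamath et al. [15] proved a univariate trade-off between bias, accuracy and privacy, up to constants. Optimality of Gaussian noise is known within restricted classes: additive mechanisms in high dimension [11,24] and, approximately, unbiased mechanisms on bounded domains [21]. Our lower bounds place no such restriction on the mechanism. A $\sqrt d$ price for inner products with a vector held by another party appears, for fixed binary data, in [18].

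Several ideas in the proofs are borrowed. Rare large observations underlie the lower bounds in [4,16,20], and bounding the correlation of an output with one record is the fingerprinting method [7,8,13]. We also use Stein's equation as in [19], an inequality on the rotation group [5], the Maurey–Pisier interpolation [22], the Lipschitz property of Gaussian smoothing [3], and the information bound on selection bias [23].

Section 2 formulates the problem, analyzes the estimator and gives the growth condition. Section 3 presents the minimax theory and the comparison theorem. Proofs not given in the text are in the Appendix.

NOTATION. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\mathbb S^{d-1}$ for the unit sphere, and $\|u\|_\Sigma^2=u^{\rm T}\Sigma u$. The letter $Z$ denotes a standard normal variable, $\Phi$ its distribution function, and $z_a=\Phi^{-1}(1-a)$. The letters $g,g_0,g_1,\dots$ denote independent standard normal vectors. Mutual information is written $I(\cdot\,;\cdot)$. Constants $c,C$, and those implicit in $\asymp$, depend only on $q$ and $\alpha$, which are fixed. Throughout, $d\ge2$ and $0<\epsilon\le1$.

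## 2. Private inference in all directions via Huber loss

### 2.1. Background and problem formulation

Let $x_1,\dots,x_n$ be i.i.d. from a distribution $P$ with mean $\mu$ and covariance $\Sigma$. For $q\ge2$, define
$$\mathcal P_q=\Big\{P:\ \|\mu\|\le\sqrt d,\ \sup_{u\in\mathbb S^{d-1}}\mathbb E|\langle u,x-\mu\rangle|^q\le1\Big\}.$$
The bound on $\mu$ plays the role of the initialization condition in [25]. Our lower bounds use only distributions with $\|\mu\|\le1$.

A mechanism $M$ with values in a standard Borel space is $\epsilon$-GDP if
$$\mathbb P\{M(X)\in A\}\le\Phi\big(\Phi^{-1}(\mathbb P\{M(X')\in A\})+\epsilon\big)\tag{1}$$
for all measurable $A$ and all neighboring datasets $X,X'$. We treat two standard conventions together.

* *Replacement*, as in [25]: neighbors differ in one entry. We set $\bar\epsilon=\epsilon/2$.
* *Deletion*: one neighbor is obtained from the other by changing one entry to a blank symbol. We set $\bar\epsilon=\epsilon$.

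We use the following facts from [10]. Adding $\mathcal N(0,\sigma^2\mathbf I)$ noise to a statistic of Euclidean sensitivity $a$ is $(a/\sigma)$-GDP. Squared privacy parameters add under adaptive composition, and post-processing preserves GDP. Under either convention, the outputs on datasets differing in $j$ entries can be obtained by a common randomization of $\mathcal N(0,1)$ and $\mathcal N(2j\bar\epsilon,1)$. Hence their divergences satisfy
$${\rm KL}\le2j^2\bar\epsilon^2,\qquad\text{and, for } j=1,\quad \chi^2\le\omega^2:=e^{4\bar\epsilon^2}-1.\tag{2}$$

A *procedure* consists of an $\epsilon$-GDP release $Y=M(x_1,\dots,x_n)$ and a measurable rule $\widehat\theta(Y,u)$ for estimating $\langle u,\mu\rangle$. The rule need not be linear in $u$, but $M$ cannot depend on $u$. As in [25], guarantees are required for each fixed $u$ separately. The results are governed by
$$p=\frac{\sqrt d}{n\bar\epsilon}.$$

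### 2.2. A directional analysis of noisy gradient descent

The gradient of the multivariate Huber loss is $\Psi_\tau(x)=x\min(1,\tau/\|x\|)$. Write $\tau=s\sqrt d$, and set
$$T=\lceil\log_2d\rceil,\qquad\eta=\max\{(pT)^{1/3},s^{-1/2}\}.$$
We assume $\eta\le1/8$. Starting from $\mu^{(0)}=0$, compute
$$\mu^{(j+1)}=\mu^{(j)}+\frac1n\sum_{i=1}^n\Psi_\tau(x_i-\mu^{(j)})+\sigma_jg_j,\qquad j=0,\dots,T,\tag{3}$$
where $\sigma_j=sp\sqrt T/\eta$ for $j<T$ and $\sigma_T=sp/\sqrt{1-\eta^2}$. Blank entries contribute zero. The estimator is $\widehat\mu=\mu^{(T+1)}$. This is the iteration of [25] with unit step size, except that nearly all of the privacy budget goes to the last step, in the spirit of [6].

For Studentization, let $G$ be a $d\times d$ matrix of i.i.d. standard normal entries, and put
$$\widehat\Sigma=\frac1n\sum_{i=1}^n\Psi_\tau(x_i-\widehat\mu)\Psi_\tau(x_i-\widehat\mu)^{\rm T}+\frac{\tau^2}{n\bar\epsilon}\cdot\frac{G+G^{\rm T}}2.$$

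**Proposition 2.1.** *The estimator $\widehat\mu$ is $\epsilon$-GDP, and the pair $(\widehat\mu,\widehat\Sigma)$ is $\sqrt2\epsilon$-GDP.*

**Proof.** Each step of (3) has sensitivity at most $(\epsilon/\bar\epsilon)\tau/n=\epsilon sp$, and $\sum_j(\epsilon sp/\sigma_j)^2=\epsilon^2$. Given $\widehat\mu$, the average in $\widehat\Sigma$ has Frobenius sensitivity at most $(\epsilon/\bar\epsilon)\tau^2/n$. Symmetrizing after adding the noise is post-processing. □

The bias of $\widehat\mu$ involves the following constants:
$$K_q(t)=\max_{\vartheta}\mathbb E|t\cos\vartheta+Z\sin\vartheta|^q,\qquad A_q=\max_{t>0}\frac t{K_q(t)},\qquad c_q=\frac{(q-1)^{q-1}}{q^q}.$$
The maximum defining $A_q$ is attained, because $K_q$ is continuous and $K_q(t)\ge\max(t^q,1)$ for $t>0$. For example, $A_2=1$ and $A_4\approx0.350$.

**Lemma 2.1.** *For $P\in\mathcal P_q$ and $u\in\mathbb S^{d-1}$, the radius $R=\|x-\mu\|/\sqrt d$ satisfies $\mathbb ER^q\le1$ and*
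$$\mathbb E\{|\langle u,x-\mu\rangle|R^{q-1}\}\le(1+Cd^{-1/2})A_q.$$

The next result is a Bahadur representation around the sample mean $\bar x_n$, with the remainder measured in one direction at a time.

**Theorem 2.2.** *Let $P\in\mathcal P_q$ and $\eta\le1/8$. For each $u\in\mathbb S^{d-1}$, there is a random variable $B_u\ge0$ with*
$$\mathbb EB_u\le\{1+C(\eta+d^{-1/2})\}c_qA_qs^{1-q},\qquad{\rm var}(B_u)\le1/n,$$
*such that, with probability at least $1-C\sqrt\eta$,*
$$|\langle u,\widehat\mu-\bar x_n-\sigma_Tg_T\rangle|\le B_u+\eta s^{1-q}.$$

**Remark 1.** The analysis in [25] bounds the privacy noise by its Euclidean norm, which is $\sqrt d$ times its size in a given direction. Theorem 2.2 permits a larger $\tau$. Balancing the bias $s^{1-q}$ against the directional noise $sp$ gives $s\asymp p^{-1/q}$, which exceeds the choice for Euclidean estimation by a factor $d^{1/(2q)}$.

### 2.3. Gaussian approximation: The sharp growth condition

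Let $\mathcal P_q(\underline\lambda)$ consist of those $P\in\mathcal P_q$ with $\Sigma\succeq\underline\lambda\mathbf I$.

**Theorem 2.3.** *Fix $q>2$ and $0<\underline\lambda\le1/(36q)$. Let $n\to\infty$, with $d$ and $\epsilon$ depending on $n$. The following are equivalent.*

*(i) $(d/\epsilon^2)^{(q-1)/(q-2)}=o(n)$.*

*(ii) There are procedures such that*
$$\sup_{P\in\mathcal P_q(\underline\lambda)}\ \sup_{u\in\mathbb S^{d-1},\,a\in\mathbb R}\Big|\mathbb P\Big\{\frac{\sqrt n(\widehat\theta(Y,u)-\langle u,\mu\rangle)}{\|u\|_\Sigma}\le a\Big\}-\Phi(a)\Big|\to0.$$

*Under (i), one can take $\widehat\theta=\langle u,\widehat\mu\rangle$ with any $\tau$ such that*
$$\sqrt d\,n^{1/(2q-2)}\ll\tau\ll\epsilon\sqrt n.\tag{4}$$
*Moreover, the coverage of $\langle u,\widehat\mu\rangle\pm z_{\alpha/2}\{(u^{\rm T}\widehat\Sigma u)_+/n\}^{1/2}$ then tends to $1-\alpha$, uniformly in $P$ and $u$.*

**Remark 2.** Condition (i) says exactly that the range (4) is nonempty. Thus, when no robustification parameter satisfies (4), every other private method fails as well. For fixed $\epsilon$ and $n=d^{a}$ with $1<a<(q-1)/(q-2)$, privacy is negligible for Euclidean estimation and for any one prespecified projection. Yet no release, synthetic data included, supports efficient inference on all projections.

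## 3. Minimax optimality among all private releases

### 3.1. Optimal length of private confidence intervals

Let $L^*$ be the infimum of all $L$ for which some procedure satisfies
$$\mathbb P\{\widehat\theta(Y,u)-\langle u,\mu\rangle>L\}\le\frac\alpha2,\qquad\mathbb P\{\widehat\theta(Y,u)-\langle u,\mu\rangle<-L\}\le\frac\alpha2\tag{5}$$
for all $P\in\mathcal P_q$ and $u\in\mathbb S^{d-1}$. We first give its order in finite samples.

**Theorem 3.1.** *Let $q\ge2$ and $0<\alpha<1/2$. If $p\log d\le c$ for a sufficiently small $c>0$, then*
$$L^*\asymp n^{-1/2}+p^{1-1/q}.$$
*The lower bound also holds for the worst-case expected length of any intervals computed from an $\epsilon$-GDP release that have coverage at least $1-\alpha$ for all $P\in\mathcal P_q$ and all $u$.*

Our main result identifies the constant when the privacy term dominates.

**Theorem 3.2.** *Let $q\ge2$ and $0<\alpha<1$. Consider a sequence $(n,d,\epsilon)$ with*
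$$d\epsilon^2\to\infty,\qquad p\log d\to0,\qquad\sqrt n\,p^{1-1/q}\to\infty,$$
*and put $L_0=A_q^{1/q}(z_{\alpha/2}\,p)^{1-1/q}$.*

*(i) The Huber estimator (3) with $s=(1-1/q)\{A_q/(z_{\alpha/2}p)\}^{1/q}$ satisfies (5) with $L=\{1+o(1)\}L_0$.*

*(ii) For deletion neighbors, $L^*/L_0\to1$.*

*(iii) For replacement neighbors, $(1+C\epsilon)^{-1}-o(1)\le L^*/L_0\le1+o(1)$. In particular, $L^*/L_0\to1$ if $\epsilon\to0$.*

**Remark 3.** For fixed $\epsilon$ and $q>2$, the theorem covers $\sqrt d\log d\ll n\ll d^{(q-1)/(q-2)}$. For $q=2$ there is no upper restriction on $n$, and
$$L_0=d^{1/4}\sqrt{z_{\alpha/2}/(n\bar\epsilon)}.$$
Under a covariance bound alone, intervals must therefore be longer than non-private ones by a factor of order $d^{1/4}/\sqrt\epsilon$, however large the sample. We do not determine the constant when $\sqrt n\,p^{1-1/q}\asymp1$ or when $d\epsilon^2$ is bounded. We also do not remove the factor $1+C\epsilon$ in (iii).

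### 3.2. What a private release reveals about a hidden direction

Suppose that the data distribution depends on a vector $v$ drawn uniformly from $\mathbb S^{d-1}$. An analyst is given $Y$ and one of $v,-v$, and must decide which one it is. For a measurable test $\phi$ with values in $[0,1]$, define its advantage
$${\rm Adv}(\phi)=\mathbb E\{\phi(v,Y)-\phi(-v,Y)\}.$$
If $\mu$ is a positive multiple of $v$, short confidence intervals give a test with large advantage. All our lower bounds come from limiting this quantity.

The following bound suffices for Theorems 2.3 and 3.1.

**Proposition 3.1.** *Let $0<\beta\le1$ and $c_0=1/(6\sqrt q)$. Let $\zeta_i$ be i.i.d. Bernoulli$(\beta)$, independent of $v$ and the $g_i$, and set*
$$x_i=c_0\{(1-\zeta_i)g_i+\zeta_i\beta^{-1/q}(v+g_i)\},\qquad i=1,\dots,n.\tag{6}$$
*Given $v$, the law of $x_i$ lies in $\mathcal P_q(c_0^2)$ and has mean $c_0\beta^{1-1/q}v$. Every $\epsilon$-GDP release and every test satisfy ${\rm Adv}(\phi)\le5\beta/p$.*

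In words, a group of far fewer than $\sqrt d/\epsilon$ records can move the mean without the release showing which way. For the sharp version, define
$$\kappa=\epsilon\quad\text{(deletion)},\qquad\kappa=\min\Big\{\epsilon,\ \frac\omega2(1+\sqrt2\,\omega)^{1/2}\Big\}\quad\text{(replacement)}.$$
In both cases $\bar\epsilon\le\kappa\le\bar\epsilon\min(2,1+C\epsilon)$.

**Proposition 3.2.** *Let $g_1,\dots,g_m$ be standard normal in $\mathbb R^N$, and let $h=m^{-1/2}\sum_ig_i$. Let $Y$ be an $\epsilon$-GDP release of a dataset whose $i$-th entry is a fixed function of $g_i$. For any jointly measurable family of 1-Lipschitz functions $F_y$, with $\bar F_y=\mathbb EF_y(g)$,*
$$\mathbb E\{F_Y(h)-\bar F_Y\}\le\kappa\sqrt m+\sqrt2\,\omega.$$

This bound does not involve $N$. It says that observing $Y$ moves the law of the sum of the records by at most about $m\kappa$ in Wasserstein distance. It supplies the constant in the comparison theorem.

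**Theorem 3.3.** *Fix $t_0>0$, and consider a sequence $(m,d,\epsilon)$ with $m\ge2$, $m/d\to0$ and $m\epsilon=O(\sqrt d)$. Let $v$, $t\sim\mathcal N(t_0,1/m)$ and $g_1,\dots,g_m$ be independent, and set*
$$x_i=tv+(\mathbf I-vv^{\rm T})g_i,\qquad i=1,\dots,m.$$
*Uniformly over all $\epsilon$-GDP releases $Y$ of these records and all tests $\phi$,*
$${\rm Adv}(\phi)\le2\Phi(t_0m\kappa/\sqrt d)-1+o(1).$$

**Remark 4.** The Gaussian mechanism $Y=\sum_i\Psi_{\sqrt d}(x_i)+(\sqrt d/\bar\epsilon)g$, with the test $\mathbb 1\{\langle u,Y\rangle>0\}$, attains this bound with $\bar\epsilon$ in place of $\kappa$. The records lie exactly on a hyperplane, and a single unprotected record would settle the analyst's question with high probability for large $m$. The theorem shows that this structure gives a private mechanism no leading-order gain.

## Appendix: Proofs of main results

### A.1. Proof of Lemma 2.1

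Write $y=x-\mu$, and assume that $y$ is not almost surely zero. Jensen's inequality gives $\mathbb ER^q\le d^{-1}\sum_l\mathbb E|y_l|^q\le1$.

Fix $\vartheta$ and let $w=u\cos\vartheta+d^{-1/2}g\sin\vartheta$, with $g$ independent of $y$. We have $\mathbb E\|w\|^2=1$, and $\|w\|$ is $d^{-1/2}$-Lipschitz in $g$. Gaussian concentration therefore gives $\mathbb E\|w\|^q\le1+Cd^{-1/2}$.

Given $y$, the variable $\langle w,y\rangle$ has the law of $\langle u,y\rangle\cos\vartheta+RZ\sin\vartheta$. The function $N_\vartheta(t)=\mathbb E|t\cos\vartheta+Z\sin\vartheta|^q$ is even and convex. Put $\bar t=\mathbb E\{|\langle u,y\rangle|R^{q-1}\}/\mathbb ER^q$. Jensen's inequality with weights proportional to $R^q$ yields
$$\mathbb ER^q\cdot N_\vartheta(\bar t)\le\mathbb E\{R^qN_\vartheta(|\langle u,y\rangle|/R)\}=\mathbb E|\langle w,y\rangle|^q\le1+Cd^{-1/2}.$$
Maximize over $\vartheta$ and use $K_q(\bar t)\ge\bar t/A_q$. □

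### A.2. Proof of Theorem 2.2

Let $y_i=x_i-\mu$, $R_i=\|y_i\|/\sqrt d$ and $\delta_j=\mu^{(j)}-\mu$. Set $a_{ij}=(1-\tau/\|y_i-\delta_j\|)_+$. Then (3) reads
$$\delta_{j+1}=\frac1n\sum_i(1-a_{ij})y_i+\Big(\frac1n\sum_ia_{ij}\Big)\delta_j+\sigma_jg_j.\tag{7}$$
Let $\mathcal E$ be the event that $n^{-1}\sum_iR_i\le\eta s$ and $\sigma_j\|g_j\|\le\eta\tau$ for all $j\le T$. We have $\eta^2s\ge1$, $pT\le\eta^3$ and $\sigma_T\le\sigma_0\le\eta^2s$. By Markov's inequality,
$$\mathbb P(\mathcal E^c)\le\frac1{\eta s}+\frac{(T+1)Tp^2}{\eta^4}\le\eta+2\eta^2.$$

Put $s'=(1-4\eta)s\ge s/2$, $a_i=(1-s'/R_i)_+$ and $\bar a=n^{-1}\sum_ia_i$. If $\|\delta_j\|\le4\eta\tau$, then
$$a_{ij}\le\frac{(\|y_i\|-(1-4\eta)\tau)_+}{\|y_i\|+4\eta\tau}\le a_i.$$
Since $a_i\le R_i/(4s')$, we have $\bar a\le1/2$ on $\mathcal E$. Also $\|\delta_0\|\le\tau/s\le4\eta\tau$. Induction in (7) shows that, on $\mathcal E$,
$$\|\delta_j\|\le4\eta\tau\quad\text{and}\quad a_{ij}\le a_i\qquad\text{for all } i \text{ and all } j\le T+1.\tag{8}$$

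Now project (7) on $u$ and iterate. On $\mathcal E$,
$$|\langle u,\delta_T\rangle|\le D:=2^{-T}\sqrt d+\frac2n\sum_i|\langle u,y_i\rangle|+\sigma_0\sum_{j<T}2^{j+1-T}|\langle u,g_j\rangle|.$$
Here $\mathbb ED\le3+2\sigma_0\le5\eta^2s$, and $\mathbb E\bar a\le\mathbb P(R>s/2)\le(2/s)^q$. By the Markov and Cauchy–Schwarz inequalities,
$$\mathbb P(\bar aD>\eta s^{1-q})\le\frac{(\mathbb E\bar a\cdot\mathbb ED)^{1/2}}{(\eta s^{1-q})^{1/2}}\le C\sqrt\eta.$$

Define $B_u=n^{-1}\sum_ia_i|\langle u,y_i\rangle|$. On $\mathcal E$, equation (7) with $j=T$ gives
$$|\langle u,\widehat\mu-\bar x_n-\sigma_Tg_T\rangle|\le B_u+\bar aD.$$
The summands of $B_u$ are i.i.d. with second moment at most one. Finally, $(1-a)a^{q-1}\le c_q$ on $[0,1]$ implies $a_i\le c_q(R_i/s')^{q-1}$, so Lemma 2.1 gives the bound on $\mathbb EB_u$. □

### A.3. Proofs of Propositions 3.1 and 3.2

Both rely on a lemma about one record.

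**Lemma A.1.** *Let $Y$ be an $\epsilon$-GDP release of a dataset in which one entry is a function of $g\sim\mathcal N(0,\mathbf I_N)$ and the others are fixed.*

*(a) If $\mathbb Ef(y,g)=0$ and $\mathbb Ef(y,g)^2\le a^2$ for every fixed $y$, then $\mathbb Ef(Y,g)\le a\omega$.*

*(b) If $\|w(y)\|\le1$ for every $y$, then $\mathbb E\langle w(Y),g\rangle\le\kappa$.*

**Proof.** Write $Q_g$ for the law of $Y$ given $g$. Let $Y'\sim Q_0$ be independent of $g$. By (2), the $\chi^2$-divergence of $(Y,g)$ from $(Y',g)$ is at most $\omega^2$. Part (a) follows from Cauchy–Schwarz.

For (b), under deletion let $Y'$ instead be the output with the entry blank. Define
$$S=\langle w(Y),g\rangle+(1-\|w(Y)\|^2)^{1/2}Z,$$
with $Z$ independent, and define $S'$ likewise from $Y'$. Then $S'\sim\mathcal N(0,1)$. Apply (1) given $(g,Z)$ and average, using the concavity of $a\mapsto\Phi(\Phi^{-1}(a)+\epsilon)$. This gives $\mathbb P(S>a)\le\Phi(\epsilon-a)$ for all $a$. Hence $\mathbb E\langle w(Y),g\rangle=\mathbb ES\le\epsilon$.

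Under replacement, symmetry of $g$ and (2) also give
$$2\,\mathbb E\langle w(Y),g\rangle=\mathbb E\int\langle w(y),g\rangle\,(Q_g-Q_{-g})({\rm d}y)\le\omega\{\mathbb E\langle w(Y),g\rangle^2\}^{1/2}.$$
Part (a), with $f=\langle w(y),g\rangle^2-\|w(y)\|^2$, bounds the last expectation by $1+\sqrt2\omega$. □

**Proof of Proposition 3.1.** Since $(\mathbb E|Z|^q)^{1/q}\le\sqrt q$, each centered unit projection of (6) has $L_q$-norm at most $2c_0(2\sqrt q+1)\le1$. Conditioning on $\zeta_i$ shows that $\Sigma\succeq c_0^2\mathbf I$ and gives the stated mean.

Condition on all the $\zeta_i$ and on the records with $\zeta_i=0$. These are independent of $v$. The release is then an $\epsilon$-GDP function of $m=\sum_i\zeta_i$ vectors $v+g_i$. Let $\mathbb E_\theta$ denote expectation when these vectors are $\theta+g_i$, and let $b_\theta(Y)=\mathbb E_\theta(\sum_ig_i\mid Y)$, with the sum over these $m$ records. Apply Lemma A.1(b) to each record, given the others, with $w=b_\theta/\|b_\theta\|$ (and $w=0$ where $b_\theta=0$). We obtain
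$$\mathbb E_\theta\|b_\theta(Y)\|\le m\kappa\qquad\text{for every }\theta.$$

Take $v'$ uniform on the unit sphere of $v^\perp$, and let $\theta(a)=v\cos a+v'\sin a$. Differentiating the Gaussian density gives
$$\mathbb E_v\phi(v,Y)-\mathbb E_{-v}\phi(v,Y)\le\int_0^\pi\mathbb E_{\theta(a)}\{-\langle b_{\theta(a)}(Y),\theta'(a)\rangle\}_+\,{\rm d}a.$$
Given $\theta(a)$, the velocity $\theta'(a)$ is uniform on the unit sphere of $\theta(a)^\perp$. Averaged over $(v,v')$, the right side is therefore at most $\pi m\kappa/(2\sqrt{d-1})$. By symmetry of $v$, the left side averages to the conditional advantage. Since $\mathbb Em=n\beta$ and $\kappa\le2\bar\epsilon$, we get ${\rm Adv}(\phi)\le\pi\sqrt2\,\beta/p\le5\beta/p$. □

**Proof of Proposition 3.2.** Convolution with a narrow Gaussian approximates all the $F_y$ uniformly, so we may assume that they are smooth with bounded derivatives. Define
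$$V_y(x)=\int_0^1\mathbb E\nabla F_y\big(ax+\sqrt{1-a^2}\,g\big)\,{\rm d}a.$$
Differentiate $\mathbb EF_y(ax+\sqrt{1-a^2}\,g)$ in $a$ and integrate by parts. This yields Stein's equation
$$F_y(x)-\bar F_y=\langle x,V_y(x)\rangle-{\rm div}\,V_y(x).$$
Clearly $\|V_y\|\le1$. Another integration by parts gives
$$\nabla V_y(x)=\int_0^1\frac a{\sqrt{1-a^2}}\,\mathbb E\big\{\nabla F_y\big(ax+\sqrt{1-a^2}\,g\big)g^{\rm T}\big\}\,{\rm d}a.$$
By Bessel's inequality, the expectation has Frobenius norm at most one. Hence $\|\nabla V_y\|_{\rm F}\le1$.

Fix $i$, $y$ and $(g_l)_{l\ne i}$. As a function of $g_i$, write $V_y(h)=w_i(y)+W_i(y,g_i)$, where $w_i(y)$ is its Gaussian mean. Then $\|w_i\|\le1$ and $\|\nabla W_i\|_{\rm F}^2\le1/m$. The Gaussian Poincaré inequality gives $\mathbb E_{g_i}\|W_i\|^2\le1/m$. Put $f_i(y,g_i)=\langle g_i,W_i\rangle-{\rm div}\,W_i$, with derivatives taken in $g_i$. Integration by parts shows that
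$$\mathbb E_{g_i}f_i=0,\qquad\mathbb E_{g_i}f_i^2=\mathbb E_{g_i}\big[\|W_i\|^2+{\rm tr}\{(\nabla W_i)^2\}\big]\le2/m.$$
Since ${\rm div}\,W_i=m^{-1/2}({\rm div}\,V_y)(h)$, Stein's equation becomes
$$F_y(h)-\bar F_y=m^{-1/2}\sum_i\{\langle w_i(y),g_i\rangle+f_i(y,g_i)\}.$$
Set $y=Y$. By Lemma A.1, applied given $(g_l)_{l\ne i}$, the $i$-th summand has expectation at most $\kappa+\omega\sqrt{2/m}$. Summing completes the proof. □

### A.4. Proof of Theorem 2.3

Put $\Delta=\sqrt n\,p^{1-1/q}$. Since $\Delta^{2q}=(d/\bar\epsilon^2)^{q-1}/n^{q-2}$, condition (i) is equivalent to $\Delta\to0$. It is also equivalent to the existence of $\tau$ satisfying (4).

*Sufficiency.* Under (4), $\sqrt n\,s^{1-q}\to0$ and $\sqrt n\,sp\to0$. It follows that $s\to\infty$, $p=o(n^{-1/2})$ and $d=o(n)$, so $\eta\to0$. Theorem 2.2 and Markov's inequality give $\sqrt n\langle u,\widehat\mu-\bar x_n\rangle=o_{\mathbb P}(1)$ uniformly. Lyapunov's theorem, applied along an arbitrary sequence $(P,u)$, proves (ii).

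For Studentization, the noise in $u^{\rm T}\widehat\Sigma u$ is normal with standard deviation $\tau^2/(n\bar\epsilon)\to0$. By (8), on $\mathcal E$ the empirical $L_2$-distance between $\langle u,\Psi_\tau(x_i-\widehat\mu)\rangle$ and $\langle u,y_i\rangle$ is at most
$$|\langle u,\widehat\mu-\mu\rangle|+\Big\{\frac1n\sum_i\langle u,y_i\rangle^2\mathbb 1(R_i>s/2)\Big\}^{1/2}.$$
By Hölder's inequality, the average in braces has mean at most $(2/s)^{q-2}\to0$. Also $n^{-1}\sum_i\langle u,y_i\rangle^2-\|u\|_\Sigma^2=o_{\mathbb P}(1)$ uniformly, because $q>2$. Thus $u^{\rm T}\widehat\Sigma u/\|u\|_\Sigma^2\to1$ uniformly in probability, and the coverage statement follows.

*Necessity.* Suppose that (ii) holds while $\Delta\ge\Delta_0$ along a subsequence, for some $\Delta_0\in(0,1]$. Use (6) with $\beta=\lambda\min(p,1)$, where $\lambda\in(0,1)$ is fixed. Since $\|v\|_\Sigma\le1$,
$$\sqrt n\langle v,\mu\rangle/\|v\|_\Sigma\ge c_0\Delta_0\lambda^{1-1/q}.$$
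Let $\phi(u,y)=\mathbb 1\{\widehat\theta(y,u)>0\}$. Apply (ii) at $u=\pm v$ and compare with Proposition 3.1. In the limit,
$$2\Phi(c_0\Delta_0\lambda^{1-1/q})-1\le5\lambda.$$
This is false for small $\lambda$. □

### A.5. Proof of Theorem 3.1

For the upper bound, take $s=p^{-1/q}$. If $c$ is small enough, Theorem 2.2 applies with failure probability at most $\alpha/4$. The expectation of
$$|\langle u,\bar x_n-\mu\rangle|+\sigma_T|\langle u,g_T\rangle|+B_u+\eta s^{1-q}$$
is at most $C(n^{-1/2}+p^{1-1/q})$. Markov's inequality then gives (5).

For the lower bound, let $\mathcal I(Y,u)$ be intervals with coverage $1-\alpha$. Use (6) with $\beta=(1-2\alpha)p/10$, and put $a=c_0\beta^{1-1/q}$. Proposition 3.1, with $\phi(u,y)=\mathbb 1\{a\in\mathcal I(y,u)\}$, gives
$$\mathbb P\{a\in\mathcal I(Y,-v)\}\ge1-\alpha-5\beta/p.$$
The same interval contains $-a$ with probability at least $1-\alpha$. Its length is therefore at least $2a$ with probability at least $(1-2\alpha)/2$, which gives the term $p^{1-1/q}$.

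The term $n^{-1/2}$ follows by the same reasoning from the two laws $\mathcal N(\pm c'n^{-1/2}u,c_0^2\mathbf I)$. For small $c'$, their $n$-fold products are within $(1-2\alpha)/2$ in total variation. □

### A.6. Proof of Theorem 3.3

We use Proposition 9 of [5]. For $U$ Haar distributed on $SO(N)$, orthonormal $a_1,\dots,a_l$ and nonnegative functions $f_j$, it states that
$$\mathbb E\prod_jf_j(Ua_j)^{1/2}\le\prod_j\{\mathbb Ef_j(Ua_j)\}^{1/2}.$$
Let $Y$ be jointly distributed with $U$, with $I(U;Y)<\infty$. Take $f_j$ to be the conditional density of $Ua_j$ given $Y=y$, relative to the uniform law. Apply the variational inequality $\mathbb E_QF\le{\rm KL}(Q\|P)+\log\mathbb E_Pe^F$ to $F=\frac12\sum_j\log f_j(Ua_j)$, and average over $y$. This gives
$$\sum_jI(Ua_j;Y)\le2I(U;Y).\tag{9}$$

All error terms below are uniform in the mechanism and the test.

*Step 1: Geometry of the sample.* Write $X=(x_1,\dots,x_m)$, $k=d-m+1$ and $b=t_0\sqrt m$. Put
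$$h_0=m^{-1/2}\sum_i(\mathbf I-vv^{\rm T})g_i,\qquad h=m^{-1/2}\sum_ix_i=bv+\xi,$$
where $\xi=\sqrt m(t-t_0)v+h_0$. Because $t$ has variance $1/m$, the vector $\xi$ is $\mathcal N(0,\mathbf I_d)$. It is independent of the pair formed by $v$ and the residuals $(x_i-\bar x_m)_{i\le m}$.

The residuals span an $(m-1)$-dimensional subspace $E\subset v^\perp$. Let $h_\perp$ be the projection of $h$ on $E^\perp$, and define $e$, $\rho$ and $w$ by
$$e=\frac{h_\perp}{\|h_\perp\|},\qquad\rho=\langle v,e\rangle,\qquad v=\rho e+\sqrt{1-\rho^2}\,w.$$
The vector $e$ is a function of $X$. The unit vector $w$ is orthogonal to $V={\rm span}(X)=E\oplus\mathbb Re$.

Given $v$ and the residuals, $h_\perp$ is $bv$ plus a standard normal vector in the $k$-dimensional space $E^\perp$. Therefore
$$\frac\rho{\sqrt{1-\rho^2}}\overset{d}{=}\frac{b+Z}{\chi_{k-1}},\qquad{\rm var}(\|h_\perp\|)\le1,\tag{10}$$
where $\chi_{k-1}$ is an independent chi variable. In particular, $\rho=o_{\mathbb P}(1)$.

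*Step 2: The release carries little information.* The model is rotation invariant. We may thus generate it by drawing $\mathcal G=(t,v^\circ,X^\circ)$ from the model and setting $(v,X)=(Uv^\circ,UX^\circ)$, with $U$ independent and Haar on $SO(d)$. A superscript $\circ$ marks objects computed from $\mathcal G$. Note that $\rho$ is a function of $\mathcal G$.

Write $I_{\mathcal G}$ for mutual information under the conditional law given $\mathcal G$. Put
$$J=I_{\mathcal G}(U;Y),\qquad J_0=I_{\mathcal G}(U;Y\mid v).$$
Then $J=I_{\mathcal G}(v;Y)+J_0$, and $J\le2m^2\bar\epsilon^2<\infty$ by (2). The records are independent given $(v,t)$, so (2) also gives
$$\mathbb EJ_0\le I(X;Y\mid v,t)\le\sum_iI\big(x_i;Y\mid(x_l)_{l\ne i},v,t\big)\le2m\bar\epsilon^2.$$

We next record a symmetry. Suppose that two unit vectors $a,a'$ have the same projection on $V^\circ$. Some rotation $O$ fixes $V^\circ$ pointwise and maps $a$ to $a'$. Since $UO$ is Haar and $UOX^\circ=UX^\circ$,
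$$(e,Ua,Y)\overset{d}{=}(e,Ua',Y)\quad\text{given }\mathcal G.\tag{11}$$

If $|\rho|\le1/2$, there are four orthonormal vectors whose projections on $V^\circ$ all equal $\rho e^\circ$. Indeed, their components in $(V^\circ)^\perp$ need only have Gram matrix $\mathbf I_4-\rho^2\mathbf 1\mathbf 1^{\rm T}$, which is positive semidefinite, and $d-m\ge4$ eventually. By (9) and (11), $4I_{\mathcal G}(v;Y)\le2J$. Hence $J\le2J_0$ on $\{|\rho|\le1/2\}$, and
$$J=O_{\mathbb P}(m\epsilon^2).\tag{12}$$

*Step 3: Reduction to a Gaussian shift.* Put $r=b\sqrt{d/k}$. We claim that, with $g$ independent of $(X,Y)$,
$$(v,Y)\quad\text{and}\quad\Big(\frac{re+g}{\|re+g\|},\,Y\Big)\quad\text{are within } o(1)\text{ in total variation.}\tag{13}$$
We prove this by three substitutions.

First we replace $w$. Given $(\mathcal G,e)$, the matrix $U$ is a fixed rotation times a Haar element of the copy of $SO(d-1)$ that fixes $e^\circ$. In particular, $w$ is then uniform on the unit sphere of $e^\perp$. Apply (9) in this group to an orthonormal basis of $(V^\circ)^\perp$, and use (11):
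$$(d-m)\,I_{\mathcal G}(w;Y\mid e)\le2I_{\mathcal G}(U;Y\mid e)\le2J.$$
Let $\widetilde w$ be uniform on the unit sphere of $e^\perp$, and independent of everything else given $e$. By Pinsker's inequality and (12), replacing $w$ by $\widetilde w$ changes the law of $(\rho,e,w,Y)$ by at most $\mathbb E\min\{1,\sqrt{J/(d-m)}\}=o(1)$.

Second, we replace $\rho$ by an independent copy. Given the residuals, $v$ is uniform on the unit sphere of $E^\perp$, by invariance. Bayes' formula for $h=bv+\xi$ shows that, given $X$, the variable $\rho$ has density proportional to
$$(1-\rho^2)^{(k-3)/2}e^{\lambda\rho},\qquad\lambda=b\|h_\perp\|.$$
The negative log-density has second derivative at least $k-3$. Every member of this exponential family therefore has variance at most $1/(k-3)$, and the KL divergence between parameters $\lambda,\lambda'$ is at most $(\lambda-\lambda')^2/\{2(k-3)\}$. Take $\lambda'$ to be an independent copy of $\lambda$. Convexity and (10) give
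$$I(\rho;X)\le b^2/(k-3)\to0.$$
Since $(e,\widetilde w,Y)$ is generated from $X$ alone, this substitution also costs $o(1)$.

Third, we change the law of $\rho/\sqrt{1-\rho^2}$ from that in (10) to that of $(r+Z)/\chi_{d-1}$. Take the two chi variables independent, so that
$$\Lambda=\chi_{d-1}/\chi_{k-1}=\sqrt{d/k}+O_{\mathbb P}(d^{-1/2}).$$
Given these variables, the two laws become $\mathcal N(\Lambda b,\Lambda^2)$ and $\mathcal N(r,1)$ after multiplication by $\chi_{d-1}$. Since $\Lambda\to1$ in probability and $\Lambda b-r=O_{\mathbb P}(\sqrt{m/d})$, the cost is again $o(1)$.

After these substitutions, $\rho e+\sqrt{1-\rho^2}\,\widetilde w$ has, given $(X,Y)$, the law of the direction of $re+g$. This proves (13).

Replacing $\phi(u,y)$ by $\{1+\phi(u,y)-\phi(-u,y)\}/2$ preserves the advantage. We may therefore assume $\phi(-u,y)=1-\phi(u,y)$, so that ${\rm Adv}(\phi)=2\mathbb E\phi(v,Y)-1$. Define
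$$f_y(a)=\Phi^{-1}\Big\{\mathbb E\phi\Big(\frac{a+g}{\|a+g\|},y\Big)\Big\},\qquad a\in\mathbb R^d.$$
This function is smooth and odd. It is 1-Lipschitz, by the Neyman–Pearson lemma for $\mathcal N(a,\mathbf I)$ against $\mathcal N(a',\mathbf I)$. By (13),
$$\mathbb E\phi(v,Y)=\mathbb E\Phi\{f_Y(re)\}+o(1).\tag{14}$$
From now on, all variables have their original joint law.

*Step 4: Replacing $e$ by a sum of independent vectors.* We have $\|h_0\|=\sqrt d+O_{\mathbb P}(1)$. The difference $h_\perp-h_0$ equals $\sqrt m\,tv$ minus the projection of $\xi$ on $E$, so its norm is $O_{\mathbb P}(\sqrt m)$. The angle $\vartheta$ between $e$ and $e_0=h_0/\|h_0\|$ is thus $o_{\mathbb P}(1)$. It is a function of $\mathcal G$.

Condition on $\mathcal G$, and let $\gamma$ be a shortest unit-speed arc on the sphere from $e_0^\circ$ to $e^\circ$. Then
$$D_y(U):=f_y(re)-f_y(re_0)=r\int_0^\vartheta\langle\nabla f_y(rU\gamma(a)),U\gamma'(a)\rangle\,{\rm d}a.$$
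Given $U\gamma(a)$, the vector $U\gamma'(a)$ is uniform on the unit sphere of a $(d-1)$-dimensional space. Its unit projections are sub-Gaussian with variance proxy $1/(d-1)$. For each fixed $y$ and all real $\lambda$, Jensen's inequality in $a$ gives
$$\mathbb E_U\,e^{\lambda D_y(U)}\le\exp\Big\{\frac{\lambda^2r^2\vartheta^2}{2(d-1)}\Big\}.$$
Apply the variational inequality to $\lambda|D_Y(U)|$, comparing the joint law of $(U,Y)$ with the product of its marginals. Optimizing over $\lambda>0$ yields
$$\mathbb E\{|D_Y(U)|\mid\mathcal G\}\le\vartheta\Big\{\frac{2r^2(J+\log2)}{d-1}\Big\}^{1/2}=o_{\mathbb P}(1).$$
The last step uses $r^2=O(m)$, (12) and $m^2\epsilon^2=O(d)$. Also $\|re_0-rh_0/\sqrt d\|=O_{\mathbb P}(r/\sqrt d)=o_{\mathbb P}(1)$. Therefore
$$f_Y(re)=f_Y(rh_0/\sqrt d)+o_{\mathbb P}(1).\tag{15}$$

*Step 5: The constant.* Condition on $(v,t)$. The records are now fixed functions of independent standard normal vectors in $v^\perp$, whose normalized sum is $h_0$. Apply Proposition 3.2 in $v^\perp$ to
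$$F_y(a)=(\sqrt d/r)\,|f_y(ra/\sqrt d)|.$$
Since $f_y$ is odd and 1-Lipschitz, the Poincaré inequality gives $\bar F_y\le1$. As $r/\sqrt d=t_0\sqrt{m/k}$, we obtain
$$\mathbb E|f_Y(rh_0/\sqrt d)|\le t_0\sqrt{m/k}\,(\kappa\sqrt m+\sqrt2\omega+1)=t_0m\kappa/\sqrt d+o(1).$$
The function $\Phi$ is increasing, and concave on $[0,\infty)$. Combining (14), (15) and Jensen's inequality gives $\mathbb E\phi(v,Y)\le\Phi(t_0m\kappa/\sqrt d)+o(1)$. □

### A.7. Proof of Theorem 3.2

Write $z=z_{\alpha/2}$.

*Upper bound.* The stated choice of $s$ gives
$$c_qA_qs^{1-q}=L_0/q,\qquad zsp=(1-1/q)L_0.$$
The assumptions imply $d\to\infty$, $\eta\to0$ and $n^{-1/2}=o(L_0)$. Fix $\gamma>0$. By Theorem 2.2 and Chebyshev's inequality,
$$|\langle u,\widehat\mu-\mu-\sigma_Tg_T\rangle|\le(1/q+\gamma/2)L_0$$
with probability tending to one, uniformly in $P$ and $u$. With $L=(1+\gamma)L_0$, each probability in (5) is therefore at most
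$$\mathbb P\{\sigma_TZ>(1-1/q+\gamma/2)L_0\}+o(1).$$
Since $\sigma_T/(sp)\to1$, the limit is strictly less than $\alpha/2$. As $\gamma$ is arbitrary, this proves (i).

*Lower bound.* Fix $\gamma\in(0,1)$, and let $t_0$ attain the maximum defining $A_q$. Put
$$\beta=\frac{(1-\gamma)z\sqrt d}{t_0n\kappa},\qquad H=(1-\gamma)\{\beta K_q(t_0)\}^{-1/q},\qquad\bar m=n\beta.$$
Then $\beta\to0$ and $\bar m\to\infty$. Moreover $\bar m\epsilon=O(\sqrt d)$, and $\bar m/d\to0$ because $d\epsilon^2\to\infty$.

Let $P_{v,t}$ be the law of
$$x=\zeta H\{tv+(\mathbf I-vv^{\rm T})g\},\qquad\zeta\sim{\rm Bernoulli}(\beta),$$
with $\zeta$ independent of $g$. Its mean is $\beta Htv$, where $\beta H\to0$. Also,
$$\sup_{u\in\mathbb S^{d-1}}\mathbb E|\langle u,x\rangle|^q=\beta H^qK_q(t)=(1-\gamma)^qK_q(t)/K_q(t_0).$$
Draw $v$ uniformly and, independently, $t\sim\mathcal N(t_0,1/\bar m)$. By continuity of $K_q$ and Minkowski's inequality, with probability tending to one we have $P_{v,t}\in\mathcal P_q$ and $t>(1-\gamma)t_0$.

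Suppose that a procedure satisfies (5) with $L\le(1-\gamma)\beta Ht_0$. Let $\phi(u,y)=\mathbb 1\{\widehat\theta(y,u)>0\}$. Applying (5) at $u=\pm v$ gives
$${\rm Adv}(\phi)\ge1-\alpha-o(1)=2\Phi(z)-1-o(1).\tag{16}$$

For the opposite inequality, condition on $\zeta_1,\dots,\zeta_n$ and let $m=\sum_i\zeta_i$. With probability tending to one, $|m/\bar m-1|\le\bar m^{-1/4}$. On this event, changing the law of $t$ to $\mathcal N(t_0,1/m)$ costs $o(1)$ in total variation. The release is an $\epsilon$-GDP function of the $m$ nonzero records divided by $H$, so Theorem 3.3 applies. It gives
$${\rm Adv}(\phi)\le2\Phi(t_0\bar m\kappa/\sqrt d)-1+o(1)=2\Phi\{(1-\gamma)z\}-1+o(1).$$
This contradicts (16) for all sufficiently late terms of the sequence. For those terms,
$$L^*\ge(1-\gamma)\beta Ht_0\ge(1-\gamma)^3A_q^{1/q}\Big(\frac{z\sqrt d}{n\kappa}\Big)^{1-1/q}=(1-\gamma)^3(\bar\epsilon/\kappa)^{1-1/q}L_0.$$
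Let $\gamma\downarrow0$. Under deletion $\kappa=\bar\epsilon$, and under replacement $\kappa\le(1+C\epsilon)\bar\epsilon$. Together with (i), this proves (ii) and (iii). □

## References

[1] Armstrong, T.B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

[2] Avella-Medina, M., Bradshaw, C. and Loh, P.-L. (2023). Differentially private inference via noisy optimization. *Ann. Statist.* **51** 2067–2092.

[3] Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* **123** 259–281.

[4] Barber, R.F. and Duchi, J.C. (2014). Privacy and statistical risk: Formalisms and minimax bounds. Available at arXiv:1412.4451.

[5] Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.* **2011** 2177–2216. Numbering as in arXiv:0907.2858.

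[6] Biswas, S., Dong, Y., Kamath, G. and Ullman, J. (2020). CoinPress: Practical private mean and covariance estimation. In *Advances in Neural Information Processing Systems* **33**.

[7] Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. In *46th ACM Symposium on Theory of Computing* 1–10.

[8] Cai, T.T., Wang, Y. and Zhang, L. (2021). The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Ann. Statist.* **49** 2825–2850.

[9] Chang, J., Yang, L., Zha, M. and Zhou, W.-X. (2026). Adapting to noise tails in private linear regression. Available at arXiv:2603.07505.

[10] Dong, J., Roth, A. and Su, W.J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. Ser. B. Stat. Methodol.* **84** 3–54.

[11] Dong, J., Su, W.J. and Zhang, L. (2021). A central limit theorem for differentially private query answering. In *Advances in Neural Information Processing Systems* **34**.

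[12] Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

[13] Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. In *56th IEEE Symposium on Foundations of Computer Science* 650–669.

[14] Huber, P.J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* **10** 269–278.

[15] Kamath, G., Mouzakis, A., Regehr, M., Singhal, V., Steinke, T. and Ullman, J. (2023). A bias-accuracy-privacy trilemma for statistical estimation. Available at arXiv:2301.13334.

[16] Kamath, G., Singhal, V. and Ullman, J. (2020). Private mean estimation of heavy-tailed distributions. In *Conference on Learning Theory* **125** 2204–2235.

[17] Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. In *9th Innovations in Theoretical Computer Science*, Art. No. 44.

[18] McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K. and Vadhan, S. (2010). The limits of two-party differential privacy. In *51st IEEE Symposium on Foundations of Computer Science* 81–90.

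[19] Meckes, E. (2009). On Stein's method for multivariate normal approximation. In *High Dimensional Probability V* 153–178.

[20] Narayanan, S. (2023). Better and simpler lower bounds for differentially private statistical estimation. Available at arXiv:2310.06289.

[21] Nikolov, A. and Tang, H. (2023). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. Available at arXiv:2301.13850.

[22] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis. Lecture Notes in Math.* **1206** 167–241. Berlin: Springer.

[23] Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In *Artificial Intelligence and Statistics* **51** 1232–1240.

[24] Wei, Y., Bienstock, A. and Polychroniadou, A. (2026). Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. Available at arXiv:2606.08681.

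[25] Yu, M., Ren, Z. and Zhou, W.-X. (2024). Gaussian differentially private robust mean estimation and inference. *Bernoulli* **30** 3059–3088.
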